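\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\St}{\mathfrak S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{The entanglement cost of a full-rank state is differentiable
along every Hamiltonian evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove three results on the first-order behaviour of entropy and entanglement
in finite-dimensional quantum systems.

The first concerns arbitrary ensembles sent through $n$ copies of a channel that
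depends smoothly on a parameter. As a function of this parameter, a limit of the
mean output entropy per copy cannot have a convex corner.

The second concerns the entanglement cost $E_C$. Any two of its supporting
functionals at a state $\rho$ differ by an operator commuting with $\rho$.
Consequently, $t\mapsto E_C(e^{-itH}\rho e^{itH})$ is continuously
differentiable for every full-rank $\rho$ and every Hamiltonian $H$. No
additivity is assumed. The remaining ambiguity of the functional, which we do
not exclude, equals the first-order defect of additivity of $E_C$ at $\rho$.

The third concerns convex subadditive entanglement monotones that equal the
marginal entropy on pure states, such as the squashed entanglement. All of them
are continuously differentiable on the full-rank states. Locally the gradient
has modulus of continuity $\delta\ln(1/\delta)$, which is optimal for this
class. The same method shows that the distillable entanglement is
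$O(\delta^2\ln(1/\delta))$ at distance $\delta$ from a full-rank undistillable
state.
\end{abstract}

\tableofcontents

\section{Introduction}

This article is about the uniqueness of supporting functionals for entanglement
measures. All quantum systems are finite-dimensional.

A Hermitian operator $\Lambda$ defines a \emph{supporting functional} for a
function $E$ at a bipartite state $\rho$ if
\begin{equation}\label{sf}
\Tr\Lambda\rho=E(\rho)\quad\textrm{and}\quad
\Tr\Lambda\sigma\leq E(\sigma)\quad\textrm{for all states }\sigma .
\end{equation}
Holevo and Shirokov \cite{HS1} showed that for the Entanglement of Formation
$E_F$ such a functional exists exactly when $E_F$ is Lipschitz lower
semicontinuous at $\rho$, and that this can fail at degenerate states. A
criterion for two qubits is given in \cite{SZ}. In \cite{HS2} they considered a
pure state $\rho$ with $d$ equal Schmidt coefficients and derived from the
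log-Sobolev inequality on the complete graph, with its sharp constant $K_d$, the
two supporting functionals
\begin{equation}\label{two}
K_d\rho-(K_d-\ln d)I\quad\textrm{and}\quad K_d\rho-(K_d-\ln d)P .
\end{equation}
Here $P$ projects onto $\supp\rho_A\otimes\supp\rho_B$. These operators differ
only on the kernel of $\rho$. We ask whether this is a general rule.

For a convex $E$ and a full-rank $\rho$ existence is automatic, and uniqueness
is equivalent to differentiability of $E$ at $\rho$. So the question is whether
entanglement measures can have corners inside the state space.

The most important case is the \emph{entanglement cost}, the rate at which pure
entanglement must be spent to prepare many copies of $\rho$ by local operations
and classical communication (LOCC). It is given by \cite{HHT}
\begin{equation}\label{EC}
E_C(\rho)=\lim_{n\to\infty}\tfrac1nE_F(\rho^{\otimes n})
=\inf_n\tfrac1nE_F(\rho^{\otimes n}).
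\end{equation}
It is now known that $E_C=E_F$ for isotropic states \cite{Fang} and when one
subsystem is a qubit \cite{Dong,QQ}, but in general the limit is needed
\cite{Shor,Hastings}. By the recent theorem that correlations between copies do
not lower the cost (see \cite{MRS,WB,PG}), the inequality in (\ref{sf}) with
$E=E_C$ is equivalent to
\[
\sum_{i=1}^n\langle\psi|\Lambda_{A_iB_i}|\psi\rangle\leq S(\psi_{A_1\ldots A_n})
\quad\textrm{for all }n\textrm{ and all pure states }\psi .
\]
Thus supporting functionals for $E_C$ are the sharp entropy inequalities that
tensorize, as the classical log-Sobolev inequality does. We do not use this fact
below.

As far as we know, the regularity of $E_C$ established for general states
consists of convexity \cite{DHR} and continuity bounds \cite{Vidal,Winter}.
Convexity gives differentiability almost everywhere, but not at a prescribed
state or along a prescribed trajectory. The limit in (\ref{EC}) could create
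corners, as a thermodynamic limit does at a first-order phase transition.

Our main result (Theorem \ref{main}) is that any two supporting functionals for
$E_C$ at any state $\rho$ satisfy
\[
[\Lambda-\Lambda',\rho]=0 .
\]
For a full-rank state evolving under a Hamiltonian $H$ this gives the identity
\[\frac{d}{dt}E_C(\rho_t)=\Tr H\,\Gamma(\rho_t),\qquad
\Gamma(\rho)=i[\Lambda,\rho],
\]
with a well-defined continuous map $\Gamma$. In particular, if $H$ raises the
cost at some rate, then $-H$ lowers it at the same rate.

The proof rests on a property of the von Neumann entropy (Theorem \ref{ent}):
the output entropy rate of a memoryless channel has no convex corner as a
function of the channel, however the inputs are correlated. We give the receiver
a small random fraction of the inputs and apply strong subadditivity. Revealing
a random fraction of the variables is a device from classical inference
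\cite{Mont}, and monotonicity along degraded families of channels is familiar
from coding theory \cite{MMRU}. The new step uses the revealed inputs to
imitate a two-sided perturbation of the channel, and then removes them at a
suitably chosen scale.

The last part treats measures that do not increase on average under LOCC and
grow by at most the entropy of entanglement when a pure state is appended. For
them the pattern in (\ref{two}) is indeed the rule: $(\Lambda-\Lambda')\rho=0$
(Theorem \ref{mon}). In particular, the squashed entanglement is continuously
differentiable on the full-rank states, although its definition involves
extensions of unbounded dimension. Here we adapt the implementation of nonlocal
operations by weakly entangled states due to Cirac, D\"ur, Kraus and Lewenstein
\cite{CDKL}. The same tool bounds the distillable entanglement, whose continuity
was recently proved in \cite{SS}, by $O(\delta^2\ln(1/\delta))$ at distance
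$\delta$ from a full-rank undistillable state (Proposition \ref{dist}).

Theorem \ref{mon} is not known to apply to $E_C$, whose monotonicity on average
is equivalent to its additivity on pairs of different states \cite{BHPV}. We do
not prove that $E_C$ is differentiable in directions commuting with $\rho$. We
show instead that the size of a corner is exactly a first-order defect of
additivity (Proposition \ref{defect}).

\section{Preliminaries}

For a Hilbert space $\KK$, write $\St(\KK)$ for the set of states on $\KK$ and
$\St_+(\KK)$ for the set of states with support equal to $\KK$. A system $X$ has
Hilbert space $\HH_X$ of dimension $d_X$. The operator norm is $\|\cdot\|$ and
the diamond norm is $\|\cdot\|_\diamond$. Operators on a subspace are extended
by zero when necessary. Logarithms are natural, $h$ is the binary entropy, and
\[
\kappa(\delta)=\delta^2\ln(2/\delta),\qquad 0<\delta\leq1 .
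\]

The conditional entropy $S(Y|R)=S(YR)-S(R)$ is concave in the state and
satisfies $|S(Y|R)|\leq\ln d_Y$. By strong subadditivity it does not decrease
when a channel acts on $R$.

Let $\Phi,\Psi$ be channels from $X$ to $Y$ with
$\|\Phi-\Psi\|_\diamond\leq x\leq1$. For every state $\omega$ of $X^kR$,
\begin{equation}\label{LS}
\bigl|S\bigl((\Phi^{\otimes k}\otimes\id_R)(\omega)\bigr)
-S\bigl((\Psi^{\otimes k}\otimes\id_R)(\omega)\bigr)\bigr|\leq k\,w(x),
\end{equation}
where $w(x)=2x\ln d_Y+(1+x)\ln(1+x)-x\ln x$. This follows by changing one factor
at a time \cite{LeS} and using the continuity bound for the conditional entropy
\cite{Winter}. Note that $w(x)=O(x\ln(1/x))$ as $x\to0$.

The function $E_F(\rho)$ is the minimum of $\sum_kp_kS([\psi_k]_A)$ over finite
ensembles of pure states with average $\rho$. It is convex, subadditive, at most
$\ln d_A$, and does not increase on average under LOCC \cite{BDSW}. The function
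$E_C$ is convex \cite{DHR}.

Let $\supp\rho\subseteq\KK\subseteq\HH_{AB}$. We denote by
$\partial_\KK E(\rho)$ the set of Hermitian operators on $\KK$ satisfying
(\ref{sf}) for all $\sigma\in\St(\KK)$. The choices $\KK=\HH_{AB}$ and
$\KK=\supp\rho$ give the global and the local supporting functionals of
\cite{HS1}.

We need the following facts about a finite convex function $E$ on $\St(\KK)$
\cite[Sections 10, 23--25]{Rock}. It is locally Lipschitz on $\St_+(\KK)$. On
this set the map $\rho\mapsto\partial_\KK E(\rho)$ has nonempty values, is
locally bounded and has a closed graph. For traceless Hermitian $D$ on $\KK$,
\begin{equation}\label{dd}
E(\rho+D)=E(\rho)+\max_{\Lambda\in\partial_\KK E(\rho)}\Tr\Lambda D+o(\|D\|),
\qquad\rho\in\St_+(\KK).
\end{equation}
In particular, $E$ is differentiable at $\rho\in\St_+(\KK)$ if and only if
$\partial_\KK E(\rho)$ is a single point.

\section{Main results}

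\subsection{The output entropy rate has no convex corners}

\begin{theorem}\label{ent}
Let $\theta\mapsto\Phi_\theta$, $|\theta|\leq1$, be a $C^2$ curve of channels
from $X$ to $Y$. For each $n$ let $\{p^n_k,\omega^n_k\}_k$ be any finite
ensemble of states of $X^n$, and put
\[
s_n(\theta)=\frac1n\sum_kp^n_k\,
S\bigl(\Phi_\theta^{\otimes n}(\omega^n_k)\bigr).
\]
If a subsequence of $\{s_n\}$ converges pointwise to a function $s$, then
\begin{equation}\label{nc}
\liminf_{\theta\to0^+}\frac{s(\theta)+s(-\theta)-2s(0)}{\theta}\leq0 .
\end{equation}
\end{theorem}

\begin{remark}
The quotient in (\ref{nc}) need not be small at any scale fixed in advance. Let
$X=AB$ consist of two qubits, and let $\Phi_\theta$ apply
$e^{-i\theta\sigma_z\otimes\sigma_z}$ and discard $B$. Divide the sites into
blocks of length $l$. In each block put the $A$-qubits in a GHZ state and the
$B$-qubits in another. Then $s(\theta)=h(\sin^2l\theta)/l$, and the quotient
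equals $(8\ln2)/\pi$ at $\theta=\pi/(4l)$. For this reason the proof has to
choose the scale according to the ensembles.
\end{remark}

\emph{Proof of Theorem \ref{ent}.} Let $J$ be a random subset of
$\{1,\ldots,n\}$ containing each index independently with probability $t$. For a
channel $\Phi$ from $X$ to $Y$ define
\begin{equation}\label{Fn}
F_n(t,\Phi)=\frac1n\sum_kp_k^n\;\mathbb E_J\,
S\bigl((\id^{\otimes J}\otimes\Phi^{\otimes J^c})(\omega^n_k)\bigr).
\end{equation}
These functions are uniformly bounded. Let $F$ be their pointwise limit along a
free ultrafilter containing the given subsequence, and put
$f(t,\theta)=F(t,\Phi_\theta)$. Then $f(0,\theta)=s(\theta)$, and (\ref{LS})
gives
\begin{equation}\label{Fc}
|F(t,\Phi)-F(t,\Psi)|\leq w(x)\quad\textrm{if}\quad
\|\Phi-\Psi\|_\diamond\leq x\leq1 .
\end{equation}
The concavity statements of Lemma \ref{conc} below pass to the limit $F$. In
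particular, $f(\cdot,\theta)$ is concave on $[0,1)$. Hence
\[
m(t)=\frac{f(t,0)-f(0,0)}{t},\qquad0<t<1,
\]
is nonincreasing. Replacing one output $Y_i$ by the input $X_i$ changes the
entropy by a difference of two conditional entropies. Therefore
$|m(t)|\leq\ln(d_Xd_Y)$.

Fix $\varepsilon\in(0,1)$. For large $L$ set
\[
\tau=e^{-L},\qquad\alpha=\varepsilon/L,\qquad\theta=\alpha\tau,\qquad u=L^2\tau,
\]
and
\[
G(t)=f(t,\theta)+f(t,-\theta)-2f(t,0).
\]
We have to bound $G(0)/\theta$. Below, $C$ and the constants in $O(\cdot)$
depend only on the curve and the dimensions. The estimates hold for all $L$
above a threshold that may depend on $\varepsilon$. In particular, we assume
that $\tau\leq\alpha$, $\,2\tau<u<1\,$ and $\,\ln(1/(\alpha\theta))\leq2L$.
\smallskip

\emph{Step 1: imitating the perturbation.} Apply Lemma \ref{conc} with
$r=2\tau$, $\Phi=\Phi_{-\theta}$ and $\Psi=\Phi_\alpha$. Then
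$\Theta_{2\tau}=\Phi_{-\theta}$. Since $\tau\alpha=\theta$ and
$\theta^2\leq\tau\alpha^2=\alpha\theta$, Taylor's formula gives
\begin{align*}
(1-\tau)\Theta_\tau&=(1-2\tau)\Phi_{-\theta}+\tau\Phi_\alpha
=(1-\tau)\Phi_0+2\tau\theta\,\dot\Phi_0+O(\alpha\theta),\\
\Theta_0&=(1-2\tau)\Phi_{-\theta}+2\tau\Phi_\alpha
=\Phi_0+(\theta+2\tau\theta)\dot\Phi_0+O(\alpha\theta).
\end{align*}
Thus $\Theta_\tau=\Phi_0+O(\alpha\theta)$ and
$\Theta_0=\Phi_\theta+O(\alpha\theta)$. By the lemma,
\[
F(0,\Theta_0)+F(2\tau,\Theta_{2\tau})\leq2F(\tau,\Theta_\tau).
\]
Replacing $\Theta_0$ by $\Phi_\theta$ and $\Theta_\tau$ by $\Phi_0$ causes, by
(\ref{Fc}), an error $O(\alpha\theta L)=O(\varepsilon\theta)$. So
\[
f(0,\theta)+f(2\tau,-\theta)\leq2f(\tau,0)+C\varepsilon\theta .
\]
The same holds with the signs of $\theta$ and $\alpha$ reversed in the channels.
Adding the two inequalities and subtracting $2f(0,0)+2f(2\tau,0)$, we obtain
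\begin{equation}\label{s1}
G(0)+G(2\tau)\leq4\tau\bigl[m(\tau)-m(2\tau)\bigr]+C\varepsilon\theta .
\end{equation}

\emph{Step 2: removing the revealed inputs.} Put $\lambda=2\tau/u=2/L^2$.
Concavity in $t$ and the definition of $m$ give
\begin{align*}
f(2\tau,\pm\theta)&\geq(1-\lambda)f(0,\pm\theta)+\lambda f(u,\pm\theta),\\
f(2\tau,0)&=(1-\lambda)f(0,0)+\lambda f(u,0)+2\tau\bigl[m(2\tau)-m(u)\bigr].
\end{align*}
By (\ref{Fc}), $|G(t)|\leq C\theta L$ for all $t$. Consequently,
\begin{equation}\label{s2}
\begin{aligned}
G(2\tau)&\geq(1-\lambda)G(0)+\lambda G(u)-4\tau\bigl[m(2\tau)-m(u)\bigr]\\
&\geq G(0)-C\theta/L-4\tau\bigl[m(2\tau)-m(u)\bigr].
\end{aligned}
\end{equation}
Inserting (\ref{s2}) into (\ref{s1}) and using $\tau/\theta=L/\varepsilon$, we
get
\begin{equation}\label{s3}
\frac{G(0)}{\theta}\leq\frac{2}{\varepsilon}\,L\,v(L)
+C\Bigl(\varepsilon+\frac1L\Bigr),\qquad
v(L)=m(e^{-L})-m(L^2e^{-L})\geq0 .
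\end{equation}

\emph{Step 3: choosing the scale.} Let $L_j=3j\ln j$. For large $j$ we have
$L_j-L_{j-1}\geq3\ln j\geq2\ln L_j$, that is,
$L_j^2e^{-L_j}\leq e^{-L_{j-1}}$. Hence
\[
v(L_j)\leq m(e^{-L_j})-m(e^{-L_{j-1}}).
\]
Since $m$ is bounded, $\sum_jv(L_j)$ converges. Since $\sum_j1/L_j$ diverges,
$\liminf_jL_jv(L_j)=0$. By (\ref{s3}) the left side of (\ref{nc}) is at most
$C\varepsilon$, and $\varepsilon$ was arbitrary. $\Box$\medskip

It remains to prove the concavity used above.

\begin{lemma}\label{conc}
Let $\Phi,\Psi$ be channels from $X$ to $Y$, let $0<r<1$, and put
\[
\Theta_t=\frac{(1-r)\Phi+(r-t)\Psi}{1-t},\qquad0\leq t\leq r .
\]
Then $t\mapsto F_n(t,\Theta_t)$, with $F_n$ as in (\ref{Fn}), is concave on
$[0,r]$. In particular (take $\Psi=\Phi$), $t\mapsto F_n(t,\Phi)$ is concave on
$[0,1)$.
\end{lemma}

\emph{Proof.} By linearity we may assume that the ensemble consists of one state
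$\omega$. Let $\HH_Z=\HH_X\oplus\HH_Y$ and consider the channels
\[
\mathcal M_t(\varrho)=t\varrho\oplus(1-t)\Theta_t(\varrho)
\]
from $X$ to $Z$. The output of $\mathcal M_t^{\otimes n}$ is a direct sum over
the sets $J$, so
\begin{equation}\label{flag}
S\bigl(\mathcal M_t^{\otimes n}(\omega)\bigr)=nh(t)+nF_n(t,\Theta_t).
\end{equation}
If $t'<t$, then $\mathcal M_{t'}=\mathcal D_{t',t}\circ\mathcal M_t$, where the
channel $\mathcal D_{t',t}$ deletes the off-diagonal blocks and maps $x\oplus y$
to $\frac{t'}{t}x\oplus\bigl(y+(1-\frac{t'}{t})\Psi(x)\bigr)$.

Take $t_-<t_+$ in $[0,r]$ and let $t_0$ be their midpoint. Write
$Z_i^-,Z_i^0,Z_i^+$ for the outputs of the corresponding channels at site $i$.
Put
\[
R_i=Z^+_{<i}Z^0_{>i},\qquad R_i'=Z^0_{<i}Z^-_{>i}.
\]
The system $R_i'$ is obtained from $R_i$ by a product of channels $\mathcal D$.
Denote the three values of (\ref{flag}) by $S_-,S_0,S_+$. Changing one site at a
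time gives
\begin{align*}
S_+-S_0&=\sum_i\bigl[S(Z_i^+|R_i)-S(Z_i^0|R_i)\bigr],\\
S_0-S_-&=\sum_i\bigl[S(Z_i^0|R'_i)-S(Z_i^-|R'_i)\bigr].
\end{align*}
Dilate $\mathcal D_{t_0,t_+}$ to an isometry from $Z_i^+$ to $Z_i^0N$. Strong
subadditivity yields
\[
S(Z_i^+|R_i)-S(Z_i^0|R_i)=S(N|Z_i^0R_i)\leq S(N|Z_i^0R_i')
=S(Z_i^+|R_i')-S(Z_i^0|R_i').
\]
Therefore
\begin{equation}\label{sd}
S_++S_--2S_0\leq\sum_i
\bigl[S(Z_i^+|R_i')+S(Z_i^-|R_i')-2S(Z_i^0|R_i')\bigr].
\end{equation}
Keep $R_i'$ fixed and apply $\mathcal M_t$ at site $i$. Then
\[
S(Z_i|R_i')=h(t)+tS(X_i|R_i')+(1-t)S(Y_i|R_i'),
\]
where $Y_i$ is the output of $\Theta_t$. The second term is linear in $t$. The
third is concave, because $(1-t)\Theta_t$ is affine in $t$ and the conditional
entropy is concave. So the right side of (\ref{sd}) is at most
$n[h(t_+)+h(t_-)-2h(t_0)]$. By (\ref{flag}) the continuous function
$F_n(t,\Theta_t)$ is midpoint concave, and hence concave. $\Box$

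\subsection{Supporting functionals for the entanglement cost}

We now come to the principal result.

\begin{theorem}\label{main}
Let $A$ and $B$ be finite-dimensional quantum systems and let $\KK$ be a
subspace of $\HH_{AB}$.\smallskip

\noindent\emph{A)} If $\rho\in\St(\KK)$ and
$\Lambda,\Lambda'\in\partial_\KK E_C(\rho)$, then
$[\Lambda-\Lambda',\rho]=0$.\smallskip

\noindent\emph{B)} The formula $\Gamma(\rho)=i[\Lambda,\rho]$,
$\Lambda\in\partial_\KK E_C(\rho)$, defines a continuous map on $\St_+(\KK)$.
Let $\rho\in\St_+(\KK)$, let $H$ be a Hermitian operator on $\KK$, and put
$\rho_t=e^{-itH}\rho e^{itH}$. Then $t\mapsto E_C(\rho_t)$ is continuously
differentiable on $\mathbb R$, and
\begin{equation}\label{law}
\frac{d}{dt}E_C(\rho_t)=\Tr H\,\Gamma(\rho_t).
\end{equation}
In particular, (\ref{law}) holds for every full-rank state and every Hamiltonian
of $AB$.
\end{theorem}

\begin{remark}
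In part B it is essential that $H$ preserves the support. Take the two-qubit
state $\rho=\frac12|\Omega\rangle\langle\Omega|+\frac12|01\rangle\langle01|$,
$\Omega=(|00\rangle+|11\rangle)/\sqrt2$, from \cite{HS1}. Fix $\Omega$ and
rotate $|01\rangle$ into $\cos t\,|01\rangle+\sin t\,|10\rangle$. For small $t$
the concurrence is $\frac12(1-|\sin2t|)$. Since $E_C=E_F$ for two qubits
\cite{Dong}, Wootters' formula \cite{Woot} shows that $E_C(\rho_t)$ has a
concave corner at $t=0$.
\end{remark}

The theorem restricts where a first-order transition of $E_C$ could be located.
It also applies to the classical capacity. For a channel $\Phi$, let
$\chi(\Phi,\rho)$ be the largest output Holevo quantity of an input ensemble
with average $\rho$, and let
$C(\Phi,\rho)=\lim_n\frac1n\chi(\Phi^{\otimes n},\rho^{\otimes n})$.

\begin{corollary}\label{cor}
\emph{A)} Let $\Sigma$ be a $C^1$ hypersurface in $\St_+(\HH_{AB})$ at no point
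of which $E_C$ is differentiable. Then $-i[H,\rho]$ is tangent to $\Sigma$ for
all $\rho\in\Sigma$ and all Hermitian $H$.\smallskip

\noindent\emph{B)} For every channel $\Phi$, full-rank input state $\rho$ and
input Hamiltonian $H$, the function $t\mapsto C(\Phi,e^{-itH}\rho e^{itH})$ is
continuously differentiable.
\end{corollary}

\emph{Proof of Theorem \ref{main}.} A) Put $\Delta=\Lambda-\Lambda'$ and take
the Hermitian operator $H=i[\Delta,\rho]$ on $\KK$. Let
\[
\rho_\theta=e^{-i\theta H}\rho e^{i\theta H},\qquad
\Phi_\theta(\varrho)=\Tr_B\,e^{-i\theta H}\varrho\,e^{i\theta H}.
\]
For each $n$ choose an ensemble of pure states attaining
$E_F(\rho^{\otimes n})$, and form the functions $s_n$ of Theorem \ref{ent} with
$X=AB$ and $Y=A$. They are bounded and, by (\ref{LS}), equicontinuous. So a
subsequence converges to a function $s$.

The unitary $(e^{-i\theta H})^{\otimes n}$ maps the chosen ensemble to an
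ensemble of pure states with average $\rho_\theta^{\otimes n}$. Hence
$s_n(\theta)\geq\frac1nE_F(\rho_\theta^{\otimes n})$, with equality at
$\theta=0$. It follows that $s(\theta)\geq E_C(\rho_\theta)$ and
$s(0)=E_C(\rho)$. Using $\Lambda$ at $\rho_\theta$ and $\Lambda'$ at
$\rho_{-\theta}$, we find
\begin{align*}
s(\theta)+s(-\theta)-2s(0)
&\geq\Tr\Lambda(\rho_\theta-\rho)+\Tr\Lambda'(\rho_{-\theta}-\rho)\\
&=-i\theta\Tr\Delta[H,\rho]+O(\theta^2)=\theta\Tr H^2+O(\theta^2).
\end{align*}
Theorem \ref{ent} now implies $\Tr H^2\leq0$, that is, $[\Delta,\rho]=0$.
\smallskip

B) The set $\partial_\KK E_C(\rho)$ is nonempty for $\rho\in\St_+(\KK)$, so
$\Gamma$ is well defined by part A. Let $\rho_j\to\rho$ in $\St_+(\KK)$ and
$\Lambda_j\in\partial_\KK E_C(\rho_j)$. The sequence $\Lambda_j$ is bounded and
all its limit points lie in $\partial_\KK E_C(\rho)$. Hence
$\Gamma(\rho_j)\to\Gamma(\rho)$.

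Finally, $\rho_{t+\theta}-\rho_t=-i\theta[H,\rho_t]+O(\theta^2)$, and
$-i\Tr\Lambda[H,\rho_t]=\Tr H\,\Gamma(\rho_t)$ for every
$\Lambda\in\partial_\KK E_C(\rho_t)$. So (\ref{dd}) gives
\[
E_C(\rho_{t+\theta})=E_C(\rho_t)+\theta\Tr H\,\Gamma(\rho_t)+o(|\theta|)
\]
for both signs of $\theta$. $\Box$\medskip

\emph{Proof of Corollary \ref{cor}.} A) By Rademacher's theorem the restriction
of $E_C$ to $\Sigma$ is differentiable on a dense subset of $\Sigma$. Let $\rho$
be in this subset and let $\Lambda\ne\Lambda'$ support $E_C$ at $\rho$. On the
tangent space both agree with the differential of the restriction, so
$\Delta=\Lambda-\Lambda'$ annihilates this space. The operator $\Delta$ is not
scalar, since $\Tr\Delta\rho=0$. Hence the tangent space consists of all
traceless Hermitian $D$ with $\Tr\Delta D=0$. It contains $-i[H,\rho]$ by
Theorem \ref{main}A. The claim extends to all of $\Sigma$ by continuity.

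B) Let $V$ be a Stinespring isometry for $\Phi$. The identity
$\chi(\Phi,\rho)=S(\Phi(\rho))-E_F(V\rho V^*)$ \cite{MSW}, applied to tensor
powers, gives $C(\Phi,\rho)=S(\Phi(\rho))-E_C(V\rho V^*)$. The first term is
smooth on full-rank inputs, because $\supp\Phi(\rho)$ is constant there. To the
second term apply Theorem \ref{main}B with $\KK$ equal to the range of $V$.
$\Box$

\subsection{Complete uniqueness for entanglement monotones}

Let $E$ be a finite nonnegative function on the states of all bipartite systems.
Consider the following properties:
\begin{itemize}
\item[(M)] if an LOCC instrument transforms $\rho$ into $\rho_k$ with
probability $p_k$, then $\sum_kp_kE(\rho_k)\leq E(\rho)$;
\item[(P)] $E(\rho\otimes\psi)\leq E(\rho)+S(\psi_{A'})$ for every pure state
$\psi$ of a further pair $A'B'$.
\end{itemize}
Property (P) holds if $E$ is subadditive and equals the marginal entropy on pure
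states. Convex examples with both properties are $E_F$, the relative entropy of
entanglement \cite{VP} and the squashed entanglement \cite{CW}.

\begin{theorem}\label{mon}
Let $E$ satisfy \emph{(M)} and \emph{(P)}, and let $\KK$ be a subspace of
$\HH_{AB}$.\smallskip

\noindent\emph{A)} If $\rho\in\St(\KK)$ and
$\Lambda,\Lambda'\in\partial_\KK E(\rho)$, then
$(\Lambda-\Lambda')\rho=0$.\smallskip

\noindent\emph{B)} If $E$ is also convex, then $\partial_\KK E(\rho)$ consists
of one operator $\Lambda_\rho$ for each $\rho\in\St_+(\KK)$, and $E$ is
continuously differentiable on $\St_+(\KK)$. For each compact subset of
$\St_+(\KK)$ there is $C$ such that, on this subset,
\begin{equation}\label{ll}
\|\Lambda_\rho-\Lambda_\sigma\|\leq C\delta\ln(2/\delta),\qquad
\delta=\|\rho-\sigma\|>0 .
\end{equation}
\end{theorem}

\begin{remark}
The logarithm in (\ref{ll}) cannot be removed. The two-qubit isotropic state
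with overlap $(1+x)/2$, $x\geq0$, has concurrence $x$ and has full rank at
$x=0$. By Wootters' formula, $dE_F/dx\sim x\ln(1/x)$ as $x\to0^+$.

For $E_F$ itself, part B is close to known results on convex envelopes
\cite{KK}. For the relative entropy of entanglement, differentiability at
full-rank states is related to the uniqueness of the closest separable state
\cite{FG}. The point of the theorem is that no formula for $E$ is needed.
\end{remark}

\emph{Proof of Theorem \ref{mon}.} Let $T$ be an operator on $\HH_{AB}$ with
$0<\|T\|<1$. Define numbers $p_\pm$ and states $\sigma_\pm$ by
\begin{equation}\label{ps}
p_\pm\sigma_\pm=\frac{(I\pm T)\rho(I\pm T)^*}{2(1+d_A^2\|T\|^2)} .
\end{equation}
Lemma \ref{filter} below, together with (M), (P) and $E\geq0$, gives
\begin{equation}\label{key}
p_+E(\sigma_+)+p_-E(\sigma_-)\leq E(\rho)+O(\kappa(\|T\|)).
\end{equation}

A) Suppose $\Delta=\Lambda-\Lambda'\ne0$ and take $T=t\Delta$ with small $t>0$.
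Then $\sigma_\pm\in\St(\KK)$, and the left side of (\ref{key}) is at least
\[
p_+\Tr\Lambda\sigma_++p_-\Tr\Lambda'\sigma_-
=E(\rho)+t\Tr\Delta^2\rho+O(t^2).
\]
Since $\kappa(t)=o(t)$, we get $\Tr\Delta^2\rho=0$, and so $\Delta\rho=0$.
\smallskip

B) Uniqueness follows from part A. Let $\rho$ range over the compact set, and
let $D$ be a small traceless Hermitian operator on $\KK$. Take
$T=\frac12D\rho^{-1}$, with the inverse taken on $\KK$. Then
$(I\pm T)\rho(I\pm T)^*=\rho\pm D+\frac14D\rho^{-1}D$. Hence, uniformly in
$\rho$,
\begin{equation}\label{pm}
p_+=p_-=\tfrac12+O(\|D\|^2),\qquad\sigma_\pm=\rho\pm D+O(\|D\|^2),\qquad
\sigma_\pm\in\St_+(\KK).
\end{equation}
As $E$ is locally Lipschitz, (\ref{key}) implies
$E(\rho+D)+E(\rho-D)-2E(\rho)\leq C\kappa(\|D\|)$. The left side is the sum of
the two nonnegative numbers $E(\rho\pm D)-\Tr\Lambda_\rho(\rho\pm D)$. So
\begin{equation}\label{rem}
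E(\rho+D)-\Tr\Lambda_\rho(\rho+D)\leq C\kappa(\|D\|).
\end{equation}
The operators $\Lambda_\rho$ are bounded on the compact set, so it suffices to
prove (\ref{ll}) for small $\delta$. Put $\Delta=\Lambda_\sigma-\Lambda_\rho$.
Then $\Tr\Delta\sigma\geq0$. For traceless Hermitian $D$ on $\KK$ with
$\|D\|\leq\delta$, (\ref{rem}) gives
\[
\Tr\Delta(\sigma+D)\leq E(\sigma+D)-\Tr\Lambda_\rho(\sigma+D)
\leq C\kappa(2\delta).
\]
Taking $D=0$ shows that $0\leq\Tr\Delta\sigma\leq C\kappa(2\delta)$. Next take
$D=\delta(P_1-P_2)$, where $P_1$ and $P_2$ project onto eigenvectors for the
largest and the smallest eigenvalue of $\Delta$. This shows that the spectrum of
$\Delta$ has diameter at most $C\kappa(2\delta)/\delta$. The two bounds imply
(\ref{ll}). $\Box$\medskip

The following lemma is a variant of the construction in \cite{CDKL}.

\begin{lemma}\label{filter}
Let $T$ be an operator on $\HH_{AB}$ with $0<\|T\|<1$. There are a pure state
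$\psi$ of a pair $A'B'$ and an LOCC instrument which, on input
$\rho\otimes\psi$, has among its outcomes the states $\sigma_\pm$ with the
probabilities $p_\pm$ in (\ref{ps}). Moreover,
$S(\psi_{A'})\leq C\kappa(\|T\|)$, where $C$ depends only on $d_A$.
\end{lemma}

\emph{Proof.} Put $d=d_A$, $x=\|T\|$, $q=d^2x^2$ and
\[
|\psi\rangle=(1+q)^{-1/2}\Bigl(|00\rangle+x\sum_{j=1}^{d^2}|jj\rangle\Bigr).
\]
Then $S(\psi_{A'})=h(\frac{q}{1+q})+\frac{2q}{1+q}\ln d\leq C\kappa(x)$.

Let $W_1,\ldots,W_{d^2}$ be the Weyl unitaries on $\HH_A$, so that
$\Tr W_j^*W_k=d\delta_{jk}$. Write $T=\sum_jW_j\otimes T_j$. Since
$\sum_jT_jT_j^*=d^{-1}\Tr_ATT^*\leq x^2I_B$, the operator
$M=x^{-1}\sum_{j\geq1}T_j\otimes\langle j|$ from $\HH_{BB'}$ to $\HH_B$ is a
contraction. It vanishes on $\HH_B\otimes|0\rangle$.

Alice applies $W_j$ to $A$ controlled on the value $j$ of $A'$, with $W_0=I_A$.
She then measures $A'$ in the Fourier basis and announces the result, and Bob
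corrects the resulting phases on $B'$. For every result the net action on a
vector $\varphi\in\HH_{AB}$ is the isometry
\[
\varphi\mapsto(1+q)^{-1/2}\Bigl(\varphi\otimes|0\rangle
+x\sum_{j\geq1}(W_j\otimes I_B)\varphi\otimes|j\rangle\Bigr).
\]
The operators $M_\pm=(I_B\otimes\langle0|\pm M)/\sqrt2$ satisfy
\[
M_+^*M_++M_-^*M_-=I_B\otimes|0\rangle\langle0|+M^*M\leq I_{BB'} .
\]
So Bob can perform an instrument having them among its Kraus operators. The
corresponding outputs are $(I\pm T)\varphi/\sqrt{2(1+q)}$. $\Box$\medskip

The lemma also identifies the ambiguity left by Theorem \ref{main}.

\begin{proposition}\label{defect}
Let $\rho\in\St_+(\KK)$, let $D$ be a traceless Hermitian operator on $\KK$, and
put $\rho_\pm=\rho\pm tD$. Then
\begin{equation}\label{def}
\lim_{t\to0^+}\frac{E_C(\rho_+)+E_C(\rho_-)-E_C(\rho_+\otimes\rho_-)}{t}
=\max_{\Lambda,\Lambda'\in\partial_\KK E_C(\rho)}\Tr(\Lambda-\Lambda')D .
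\end{equation}
If $\partial_\KK E_C(\rho)$ is not a single point, then $E_C$ is strictly
subadditive on pairs of states that are arbitrarily close to $\rho$ and commute
with $\rho$.
\end{proposition}

\emph{Proof.} Adding or removing a tensor factor that is a state of $AB$ changes
$E_F$ by at most $\ln d_A$. So, if $k_\pm\leq n$ are random nonnegative integers
with $k_\pm/n\to p$ in probability, then for any states $\omega_\pm$ of $AB$
\begin{equation}\label{lln}
\tfrac1n\,\mathbb E\,
E_F\bigl(\omega_+^{\otimes k_+}\otimes\omega_-^{\otimes k_-}\bigr)
\to p\,E_C(\omega_+\otimes\omega_-).
\end{equation}
Expand $\rho^{\otimes n}=(\frac12\rho_++\frac12\rho_-)^{\otimes n}$. Convexity
of $E_F$ and (\ref{lln}) give $2E_C(\rho)\leq E_C(\rho_+\otimes\rho_-)$.

Conversely, apply the instrument of Lemma \ref{filter} with
$T=\frac t2D\rho^{-1}$ to each of $n$ copies of $\rho\otimes\psi$. Discard the
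copies whose outcome is not $\pm$. Properties (M) and (P) of $E_F$, together
with (\ref{lln}), give
\[
p_+E_C(\sigma_+\otimes\sigma_-)\leq E_C(\rho)+O(\kappa(t)).
\]
Now use (\ref{pm}) and the local Lipschitz continuity of $E_C$ on
$\St_+(\KK\otimes\KK)$. With the previous inequality we obtain
\[
E_C(\rho_+\otimes\rho_-)=2E_C(\rho)+O(\kappa(t)).
\]
This and (\ref{dd}) prove (\ref{def}).

If $\Delta=\Lambda-\Lambda'\neq0$, take $D=\rho\Delta$. This operator is
traceless. By Theorem \ref{main}A it is Hermitian and commutes with $\rho$.
Since $\Tr\Delta D>0$, the limit in (\ref{def}) is positive. $\Box$\medskip

Our last application concerns the distillable entanglement $E_D$, the optimal
rate at which maximally entangled states can be extracted by two-way LOCC with
vanishing error.

\begin{proposition}\label{dist}
If $\rho$ has full rank and $E_D(\rho)=0$, then
$E_D(\sigma)=O(\kappa(\|\sigma-\rho\|))$ as $\sigma\to\rho$.
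\end{proposition}

\emph{Proof.} Take $T=\sigma^{1/2}\rho^{-1/2}-I$. The square root is smooth near
$\rho$, so $\|T\|=O(\|\sigma-\rho\|)$. In (\ref{ps}) we have $\sigma_+=\sigma$
and $p_+\to\frac12$. Applying Lemma \ref{filter} to many copies and distilling
from those with outcome $+$, we get $p_+E_D(\sigma)\leq E_D(\rho\otimes\psi)$.
It remains to show that $E_D(\rho\otimes\psi)\leq S(\psi_{A'})$.

Let $\Omega_k$ denote the maximally entangled state of Schmidt rank $k$. By
entanglement dilution \cite{BBPS}, $\psi^{\otimes n}$ can be prepared with
vanishing error from $\Omega_k$, where $\ln k=nS(\psi_{A'})+o(n)$. Suppose that
an LOCC channel maps $\rho^{\otimes n}\otimes\Omega_k$ to a state whose overlap
with $\Omega_l$ is at least $\frac12$. Replace $\Omega_k$ by the separable state
$\frac1k\sum_j|jj\rangle\langle jj|\geq\frac1k\Omega_k$. Then LOCC produces
overlap at least $1/(2k)$ from $\rho^{\otimes n}$ alone. A state with overlap
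greater than $1/l$ is distillable \cite{HH}. As $E_D(\rho)=0$, this forces
$l\leq2k$, which proves the claim. $\Box$\medskip

\textbf{Open question:} Does $E_C$ have only one supporting functional at every
full-rank state? The answer is positive at $\rho$ if the infimum in (\ref{EC})
is attained at some $n$. In that case any supporting functional also touches
from below the function $\sigma\mapsto\frac1nE_F(\sigma^{\otimes n})$, which is
differentiable by Theorem \ref{mon}. In general, Theorem \ref{main} confines
the possible ambiguity to the commutant of $\rho$. By Proposition \ref{defect},
a single example of it would disprove the additivity of the entanglement cost.

\end{document}
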